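\documentclass[acmsmall,nonacm]{acmart}
\usepackage{booktabs}

\newcommand{\sharpP}{\ensuremath{\#\mathrm{P}}}
\newcommand{\FPP}{\ensuremath{\mathrm{FP}^{\#\mathrm{P}}}}

\begin{document}

\title{Expected Scores Modulo a Prime: A Direct Hardness Proof over Partial Voter Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When voters report partial orders, a candidate can be judged by her expected
score over uniformly random completions. Ping and Stoyanovich showed that
computing this score is \FPP-complete, under polynomial-time Turing reductions,
for plurality, veto, and $k$-approval. Their proof rests on the hardness of
counting linear extensions.

We prove their theorem directly from Boolean circuits. For a circuit and a
prime $p$ larger than six times its size, we write down a partial order in
which one expected score, multiplied by a known factor, is congruent modulo $p$
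to the number of accepted inputs. Chinese remaindering completes the proof. No
intermediate hard problem, hook-length formula, interpolation, or
self-reduction is needed. Hardness holds for one voter and an order of height
two, under plurality, veto, and $k$-approval for every fixed $k$. Without the
height bound, it extends to every positional scoring rule whose score vectors
are non-constant and computable in polynomial time.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A positional scoring rule awards points to candidates according to their places
in each voter's ranking. A voter who reports only a partial order leaves these
places undetermined. One remedy is to treat all rankings consistent with her
report as equally likely, and to award the average number of points. Ping and
Stoyanovich~\cite{PS} call a candidate with the largest resulting total a
\emph{Most Expected Winner}, and call the evaluation of a candidate's total
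\emph{Expected Score Computation} (ESC).

Their main complexity result is that ESC is \FPP-complete under plurality,
veto, and $k$-approval~\cite[Theorems 7--9]{PS}. They obtain it from the
theorem of Brightwell and Winkler~\cite{BW} that counting linear extensions is
\sharpP-complete, and nearly all of the difficulty lies in that theorem. In
this paper we prove the result without it. The idea is that \emph{modulo a
prime, a random completion can be made to behave like the evaluation of a
circuit on a random input}.

\begin{example}
\label{ex:intro}
Take $15$ candidates: $a_0,a_1,f,y_0,y_1$, and two groups $D_1,D_2$ of five
each. A single voter prefers $a_0$ to $y_0$ and to all of $D_1$, prefers $a_1$
to $y_1$ and to all of $D_1$, and prefers $f$ to $y_0$, $y_1$, and all of
$D_1\cup D_2$. Under plurality, the expected score of $a_0$ is $45/181$. Modulo
$7$ this fraction equals $1/2$, because $181-2\cdot45=7\cdot13$. This order is
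our encoding of the circuit that returns its only input bit, and $1/2$ is the
probability that this circuit accepts.
\end{example}

\textbf{Contributions and Roadmap.}
Section~\ref{sec:related} reviews earlier proofs and identifies the ideas that
we borrow. Section~\ref{sec:prelim} fixes notation.

Our \emph{first contribution, a direct proof of the hardness of ESC}, occupies
Sections~\ref{sec:construction} and~\ref{sec:hardness}. It consists of one
construction, one combinatorial lemma, and one congruence. It covers plurality,
veto, and $k$-approval for every fixed $k$, with a single voter and an order of
height two (Theorem~\ref{thm:main}).

Our \emph{second contribution, an extension to all non-constant,
polynomial-time computable positional scoring rules}, is
Theorem~\ref{thm:all}. It keeps the single voter but drops the height bound,
and the main proof does not depend on it.

Section~\ref{sec:compare} compares our proof with the simplest earlier one that
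we know, and Section~\ref{sec:conc} concludes. All proofs are given in full in
Appendix~\ref{sec:proofs}.

\section{Related Work}
\label{sec:related}

\emph{Expected scores.}
Ping and Stoyanovich~\cite{PS} observe that the probability of a maximal
candidate being ranked first is the ratio of the numbers of linear extensions
without her and with her. Deleting candidates one at a time therefore recovers
the number of linear extensions from plurality scores. We call this step the
\emph{self-reduction}. They treat veto symmetrically and $k$-approval by
padding, and they ask about other rules. The Borda case amounts to computing
the average height of an element, which Brightwell and Winkler~\cite{BW} had
shown to be hard. Our upper bound and our use of symmetry for veto
follow~\cite{PS}. Like the theorems of that paper, ours concern the computation
of scores, rather than the decision whether a given candidate wins.

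\emph{Counting linear extensions.}
Brightwell and Winkler~\cite{BW} reduce from counting the satisfying
assignments of a 3-CNF formula. From them we take the plan of counting modulo
many primes $p$, the use of about $p$ interchangeable elements to cancel
unwanted terms, and the representation of literals and local assignments by
elements of the order. Dittmer and Pak~\cite{DP} use a further modular
reduction to pass from general orders to orders of height two.

Arenas, Schild, and Subercaseaux~\cite[Section 4]{Arenas} recently gave a much
shorter proof for height two. They start from exact covers by $3$-sets and
interpolate a rational function. Their argument followed by the self-reduction
is the simplest earlier proof of the hardness of ESC that we know. For
plurality and veto it already yields one voter and height two.

\emph{Blocks of consecutive positions.}
We cut a ranking into blocks of $p$ positions and discard the cases in which
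the number of orderings of some block is a multiple of $p$. For $p=2$ this is
the domino argument from the study of sign imbalance; see
Stanley~\cite{Stanley} and, for orders of height two, Soukup~\cite{Soukup}.
What we add is an order in which each surviving block is forced to evaluate one
node of a circuit.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Preferences}

Let $\nu$ be a strict partial order on $m$ candidates. If $\nu$ prefers $a$ to
$b$, we say that $a$ is \emph{above} $b$ and that $b$ is \emph{below} $a$. The
\emph{height} of $\nu$ is the number of candidates in a longest chain. A
\emph{completion}, or linear extension, is a ranking consistent with $\nu$,
where rank $1$ is the top. We write $\Omega(\nu)$ for the set of completions
and $N(c{\to}j\mid\nu)$ for the number that put $c$ at rank $j$. Set
\[
  \Pr(c{\to}j\mid\nu)=N(c{\to}j\mid\nu)\,/\,|\Omega(\nu)|.
\]

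\subsection{Voting and Expected Scores}

A \emph{positional scoring rule} gives, for each $m$, integer scores
$r_m(1)\ge\dots\ge r_m(m)$. The \emph{$k$-approval} rule gives $1$ to the first
$k$ ranks and $0$ to the others, and \emph{plurality} is $1$-approval.
\emph{Veto} gives $0$ to the last rank and $1$ to the others.

\begin{definition}[ESC]
Fix a positional scoring rule. Given partial orders $\nu_1,\dots,\nu_n$ on the
same $m$ candidates and a candidate $c$, output the expected score of $c$ as a
fraction:
\begin{equation}
\label{eq:esc}
  \sum_{i=1}^{n}\sum_{j=1}^{m} r_m(j)\,\Pr(c{\to}j\mid\nu_i).
\end{equation}
\end{definition}

\subsection{Circuits and Primes}

The class \FPP{} consists of the functions computable in polynomial time with
a \sharpP{} oracle. As in~\cite{PS}, hardness refers to polynomial-time Turing
reductions.

A \emph{circuit} $\Gamma$ has nodes $1,\dots,g$, of which the first $\ell\ge1$
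are input nodes. Each later node $i$ is a NAND gate that reads two earlier
nodes $u,v$, possibly equal. An input $x=(x_1,\dots,x_\ell)\in\{0,1\}^\ell$
determines the value $x_i=1-x_ux_v$ of each such gate, and it is
\emph{accepted} if $x_g=1$. Let $\#\Gamma$ be the number of accepted inputs.

We use three textbook facts.
\begin{enumerate}
\item[(F1)] Computing $\#\Gamma$ is \sharpP-hard, and hence \FPP-hard. This is
the definition of \sharpP{} with the verifier written as a
circuit~\cite[Chapters 6 and 17]{AB}.
\item[(F2)] The $s$-th prime is $O(s\log s)$ (Chebyshev; see~\cite{HW}).
\item[(F3)] A non-negative integer smaller than a product of distinct primes
can be recovered in polynomial time from its residues modulo those primes (the
Chinese Remainder Theorem).
\end{enumerate}
A fraction $a/b$ with $p\nmid b$ is read modulo a prime $p$ as $ab^{-1}$.

\section{Partial Orders from Circuits}
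\label{sec:construction}

Fix a circuit $\Gamma$ and a prime $p>6g$. The order $\nu=\nu(\Gamma,p)$ has
three kinds of candidates.

\begin{itemize}
\item \emph{Literals.} Each node $i\le g$ has two literals, $[i,0]$ and
$[i,1]$.

\item \emph{Rows.} Each node $i\le g$ has one row for each line of its truth
table. An input node $i$ has a row for each $a\in\{0,1\}$, placed above
$[i,a]$. A gate $i$ that reads $u,v$ has a row for each $(a,b)\in\{0,1\}^2$,
placed above $[u,a]$, $[v,b]$, and $[i,1-ab]$. One more row $f$ is placed above
all $2g$ literals. We regard $f$ as the only row of an extra node $g+1$.

\item \emph{Fillers.} There are disjoint sets $D_1,\dots,D_g$ of size $p-2$,
and a further set $D_{g+1}$ of size $p-1-g$. Each row of node $i$ is placed
above all of $D_1\cup\dots\cup D_i$.
\end{itemize}

There are no other preferences, so $\nu$ has height two. The number of
candidates that are not fillers is $6g-2\ell+1$, which is less than $p$.

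An input $x$ \emph{selects} one row $\rho_i(x)$ of each node $i\le g$: the row
for $x_i$ at an input node, and the row for $(x_u,x_v)$ at a gate. The number
of rows of these nodes that it leaves unselected is
\[
  t=\ell+3(g-\ell), \qquad\text{where } g\le t<p.
\]
In total there are $m=(g+1)p+t$ candidates. The distinguished candidate $c$ is
the unique row of node $g$ above $[g,0]$. Thus \emph{$x$ is accepted exactly
when it does not select $c$}.

\section{Hardness of ESC}
\label{sec:hardness}

We first identify the completions of $\nu$ that matter modulo $p$. We then read
off the rank probabilities of $c$, and finally the complexity of ESC. The
proofs are in Appendix~\ref{sec:proofs}.

\subsection{Counting by Blocks}

Starting from the bottom, cut a completion into $g+1$ \emph{blocks}
$B_1,\dots,B_{g+1}$ of $p$ consecutive candidates each. The top $t$ candidates
remain, and they form the \emph{head} $H$. The sequence of sets
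$(B_1,\dots,B_{g+1},H)$ is the \emph{layout} of the completion. The completions
with a given layout are obtained by ordering each of these sets consistently
with $\nu$, independently of the others.

Call a layout \emph{bad} if some block contains a candidate who is incomparable
to everyone else in that block, and \emph{good} otherwise. Such a candidate can
be inserted in $p$ ways into any ordering of the rest of her block. Bad layouts
therefore contribute multiples of $p$, and it remains to find the good ones.

\begin{lemma}
\label{lem:layouts}
There are exactly $2^\ell$ good layouts, one for each input $x$. The layout for
$x$ has the $t$ unselected rows as its head, and its blocks are
\begin{equation}
\label{eq:blocks}
\begin{aligned}
  B_i&=D_i\cup\{[i,x_i],\ \rho_i(x)\}\qquad(1\le i\le g),\\
  B_{g+1}&=D_{g+1}\cup\{[1,1-x_1],\dots,[g,1-x_g],\ f\}.
\end{aligned}
\end{equation}
\end{lemma}

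The reason is lack of room. A row of a gate, its output literal, and the gate's
fillers already fill a block. The literals that the row reads must therefore
lie in earlier blocks. The last block collects the unused literals, so that the
head consists of pairwise incomparable candidates.

\subsection{Rank Probabilities}

All good layouts have the same number of completions, and $c$ is in the head
exactly when the input is accepted. This gives the congruence illustrated in
Example~\ref{ex:intro}, where $\ell=g=t=1$ and $p=7$.

\begin{theorem}
\label{thm:congruence}
Let $p>6g$ be prime and let $\nu=\nu(\Gamma,p)$. Then $p\nmid|\Omega(\nu)|$,
and for every rank $j\le t$,
\[
  2^\ell\,t\cdot\Pr(c{\to}j\mid\nu)\equiv\#\Gamma\pmod p.
\]
\end{theorem}

\subsection{Complexity of ESC}

One expected score now reveals $\#\Gamma$ modulo $p$, and $\ell$ primes suffice
to determine $\#\Gamma$. We obtain the theorem of Ping and Stoyanovich.

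\begin{theorem}
\label{thm:main}
ESC is \FPP-complete under plurality, under veto, and under $k$-approval for
every fixed $k\ge1$. Hardness holds for a single voter whose order has height
two.
\end{theorem}

Other rules can be handled by adding a candidate who is confined to two
adjacent ranks with different scores.

\begin{theorem}
\label{thm:all}
Consider a positional scoring rule such that $r_m$ is computable in time
polynomial in $m$, and $r_m(1)>r_m(m)$ for all sufficiently large $m$. Under
this rule ESC is \FPP-complete, and hardness holds for a single voter.
\end{theorem}

\section{Comparing the Proofs}
\label{sec:compare}

Table~\ref{tab:compare} sets our proof beside the combination of~\cite{Arenas}
and~\cite{PS}. That route starts from the hardness of counting exact covers by
$3$-sets, which needs a reduction of its own~\cite{HMRS}. It makes $q$ copies
of each point and uses the hook-length formula for trees to express a
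normalized number of linear extensions as a rational function of $q$. It then
finds a common denominator, interpolates, and extracts the number of covers
from the pole at $q=-1/3$. Each value used in the interpolation must in turn be
obtained from expected scores by the self-reduction.

\begin{table}[ht]
\caption{Two complete routes to the hardness of ESC.}
\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & \cite{Arenas} followed by \cite{PS} & This paper\\
\midrule
Intermediate hard problems & exact covers, linear extensions & none\\
Counting tool & hook-length formula & inserting one element\\
Removing unwanted terms & comparing orders of poles & divisibility by $p$\\
Recovering the count & interpolation and a limit & Chinese remaindering\\
Passing from scores to counts & self-reduction & not needed\\
ESC queries & one per deletion, for each $q$ & one per input node\\
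\bottomrule
\end{tabular}
\end{table}

Two features account for the savings. First, bad layouts are discarded without
being counted, so we never need a formula for $|\Omega(\nu)|$. Second, every
input has a good layout, whether or not it is accepted. The denominator of the
expected score is therefore known modulo $p$, and the score can be used as it
stands. In exchange we need a supply of small primes, (F2),
which~\cite{Arenas} does not.

The hardness of counting linear extensions, even at height two~\cite{BW,DP},
becomes a consequence. Indeed, $\Pr(c{\to}1\mid\nu)$ is the ratio of two such
counts, one for $\nu$ with $c$ deleted and one for $\nu$.

\section{Concluding Remarks}
\label{sec:conc}

We derived the hardness of expected scores from one congruence between a rank
probability and the number of inputs accepted by a circuit. The reduction needs
exact scores and says nothing about approximation. The extension in
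Theorem~\ref{thm:all} increases the height of the order, and it would be
interesting to know which of the rules it covers remain hard at height two.

\appendix

\section{Proofs}
\label{sec:proofs}

\noindent\textsc{Lemma~\ref{lem:layouts}.}
\emph{The good layouts are exactly the $2^\ell$ layouts given
by~\eqref{eq:blocks}.}

\begin{proof}
In~\eqref{eq:blocks}, each block has size $p$, everything below the row in
$B_i$ lies in $B_1\cup\dots\cup B_i$, and only rows are left for the head.
These sets therefore form a layout. It is good, because the row in each block
is above the rest of that block. Different inputs give different layouts.

Conversely, take a good layout. We show by induction on $i$ that $B_i$ has the
form~\eqref{eq:blocks}, defining the input bits as we go. Suppose that
$B_1,\dots,B_{i-1}$ have this form. They then contain all of
$D_1,\dots,D_{i-1}$, and no filler or literal of a node numbered $i$ or higher.

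Fewer than $p$ candidates are not fillers, so $B_i$ contains a filler, which
lies in some $D_h$ with $h\ge i$. Since the layout is good, this filler is
comparable to another member of $B_i$. That member is a row $\rho$ of a node
numbered at least $h$, and so at least $i$. Everything below $\rho$ lies in
$B_1\cup\dots\cup B_i$. In particular, $D_i\subseteq B_i$.

\begin{itemize}
\item Suppose $i\le g$. The row $\rho$ is above some literal of a node numbered
at least $i$, and this literal must lie in $B_i$. Together with $\rho$ and
$D_i$, it fills the block. There is no room for the non-empty set $D_{i+1}$, so
$\rho$ is a row of node $i$.

If $i$ is an input node, define $x_i$ to be the bit of this row. If $i$ is a
gate and $\rho$ is its row for $(a,b)$, then $[u,a]$ and $[v,b]$ lie in earlier
blocks, so $a=x_u$ and $b=x_v$. In both cases $\rho=\rho_i(x)$, and the literal
in $B_i$ is $[i,x_i]$.

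\item Suppose $i=g+1$. Then $\rho=f$. The block contains $f$, the set
$D_{g+1}$, and the $g$ literals not yet placed, and these $p$ candidates fill
it.\qedhere
\end{itemize}
\end{proof}

\medskip
\noindent\textsc{Theorem~\ref{thm:congruence}.}
\emph{For a prime $p>6g$ and $\nu=\nu(\Gamma,p)$, we have
$p\nmid|\Omega(\nu)|$ and
$2^\ell t\cdot\Pr(c{\to}j\mid\nu)\equiv\#\Gamma\pmod p$ for all $j\le t$.}

\begin{proof}
Count completions layout by layout. Since $j\le t$, the condition that $c$ has
rank $j$ involves only the head. The contribution of a layout to either
$|\Omega(\nu)|$ or $N(c{\to}j\mid\nu)$ therefore has, as a factor, the number
of orderings of each block. For a bad layout, one of these factors is a
multiple of $p$.

By Lemma~\ref{lem:layouts}, each block of a good layout is one row above $p-1$
pairwise incomparable candidates. Its head consists of $t$ pairwise
incomparable rows. Put $W=((p-1)!)^{g+1}\,(t-1)!$. The layout for $x$ then has
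$tW$ completions. If $x$ is accepted, then $c$ is in the head and has rank $j$
in $W$ of them. Otherwise she has rank $j$ in none. Hence
\[
  |\Omega(\nu)|\equiv2^\ell\,t\,W
  \qquad\text{and}\qquad
  N(c{\to}j\mid\nu)\equiv\#\Gamma\cdot W \pmod p.
\]
As $p$ is an odd prime larger than $t$, it does not divide $2^\ell tW$. Divide
the second congruence by the first.
\end{proof}

\medskip
\noindent\textsc{Theorem~\ref{thm:main}.}
\emph{ESC is \FPP-complete under plurality, veto, and $k$-approval for every
fixed $k\ge1$, even for one voter and height two.}

\begin{proof}
For membership, note that $|\Omega(\nu_i)|$ and $N(c{\to}j\mid\nu_i)$ count
rankings with a property that can be checked in polynomial time. They are
\sharpP{} functions, so~\eqref{eq:esc} can be evaluated in \FPP.

For hardness, by (F1) it suffices to compute $\#\Gamma$ with an ESC oracle. Put
$k=1$ in the cases of plurality and veto. By appending double negations to
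$\Gamma$ we may assume $g\ge k$, so that $t\ge k$. Take the $\ell$ smallest
primes larger than $6g$. They are among the first $7g$ primes, so by (F2) they
are $O(g\log g)$. These primes $p$ and the orders $\nu=\nu(\Gamma,p)$ can thus
be constructed in polynomial time. We make one query for each $p$.

\begin{itemize}
\item Under $k$-approval, including plurality, ask for the expected score $E$
of $c$ in $\nu$. It equals $\sum_{j\le k}\Pr(c{\to}j\mid\nu)$, so
Theorem~\ref{thm:congruence} gives $2^\ell tE\equiv k\cdot\#\Gamma\pmod p$.
Here $k$ is invertible modulo $p$, since $k\le t<p$.

\item Under veto, ask for the expected score $E$ of $c$ in the reverse of
$\nu$. It equals $1-\Pr(c{\to}1\mid\nu)$, so
$2^\ell t(1-E)\equiv\#\Gamma\pmod p$.
\end{itemize}

In lowest terms, the denominator of $E$ divides $|\Omega(\nu)|$ and so is prime
to $p$. Each query therefore yields $\#\Gamma$ modulo $p$. The product of the
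$\ell$ primes exceeds $2^\ell\ge\#\Gamma$, and (F3) recovers $\#\Gamma$. Every
query has one voter and height two.
\end{proof}

\medskip
\noindent\textsc{Theorem~\ref{thm:all}.}
\emph{If $r_m$ is computable in time polynomial in $m$ and $r_m(1)>r_m(m)$ for
all sufficiently large $m$, then ESC is \FPP-complete, even for one voter.}

\begin{proof}
Membership follows from~\eqref{eq:esc} as before. For hardness, the preceding
proof shows that it suffices to compute $\pi=\Pr(c{\to}1\mid\nu)$ for
$\nu=\nu(\Gamma,p)$. Let $m$ be the number of candidates of $\nu$. By padding
$\Gamma$ we may assume that $r=r_{2m}$ is non-constant. Find a rank $j<2m$ with
$r(j)>r(j+1)$.

Add a candidate $z$ above everyone except $c$. The result is a partial order,
because no candidate is above $c$. Its completions arise from those of $\nu$ by
inserting $z$ in first place or, when $c$ is first, in second place. So $z$ is
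second with probability $q=\pi/(1+\pi)$, and first otherwise.

For $1\le h\le m$, form $\mu_h$ by adding a chain of $h-1$ new candidates above
this whole order and a chain of $m-h$ new candidates below it. Then $\mu_h$ has
$2m$ candidates, and $z$ has rank $h$ with probability $1-q$ and rank $h+1$
with probability $q$.

\begin{itemize}
\item If $j\le m$, the expected score of $z$ in $\mu_j$ is
$(1-q)\,r(j)+q\,r(j+1)$.
\item If $j>m$, the expected score of $z$ in the reverse of $\mu_{2m-j}$ is
$(1-q)\,r(j+1)+q\,r(j)$.
\end{itemize}

Since $r(j)\ne r(j+1)$, one single-voter query determines $q$, and with it
$\pi=q/(1-q)$.
\end{proof}

\end{document}
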